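\documentclass[twocolumn,prl,floatfix]{revtex4}
\usepackage{amsmath,amssymb,bm}

\newcommand{\bp}{{\mathbf{p}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\cL}{{\mathcal{L}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\I}{{\mathrm{i}}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent{\em #1.} }{\hfill$\Box$\par\medskip}

\begin{document}

\title{Sharp limits on the sloppiness of permutation-symmetric models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Least-squares models with interchangeable parameters are {\em sloppy}: if a fixed number $N$ of parameters lie within $\epsilon$ of a common value, the Hessian eigenvalues are bounded by a geometric sequence as $\epsilon\to0$. We determine how much of this survives when $N\to\infty$ at fixed $\epsilon$. We consider symmetric models that stay analytic and bounded by one while the imaginary parts of the parameters have $\ell^q$ norm below $R$. For finite $q$, their $j$th eigenvalue is at most $CN\exp(-cj^{q/(q+1)})$, and we construct models showing that the power of $j$ cannot be raised. For $q=1$, with equally spaced or uniformly random parameters, we find the exact exponent of the best bound at every index proportional to $N$. It is given by complete elliptic integrals, and for the smallest eigenvalue the bound is $\exp[-(1+o(1))\sqrt{\pi^3RN/\epsilon}]$. One model, built from driven two-level atoms, attains all of these exponents. Its density of log-eigenvalues is not constant.
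\end{abstract}

\maketitle

The predictions of a multiparameter model commonly respond to a few combinations of its parameters and hardly at all to the rest. Such models are called {\em sloppy}~\cite{Brown,Gutenkunst,Review}. If $f(\bp)$ is the vector of predictions and the data come from the parameters $\bp^{(0)}\in\RR^N$, the cost $\frac12\|f(\bp)-f(\bp^{(0)})\|^2$ has Hessian $H=J^\top J$ at $\bp^{(0)}$, where $J$ has columns $J_i=\partial f/\partial p_i$. Sloppiness is the rapid decay of its eigenvalues $\lambda_1\ge\dots\ge\lambda_N$.

Waterfall {\em et al.}~\cite{Waterfall} traced this decay to symmetry. When $f$ is invariant under permutations of parameters confined to a range $\pm\epsilon$, the Jacobian factors through a Vandermonde matrix, and $\lambda_j=O(\epsilon^{2(j-1)})$ as $\epsilon\to0$. The matrix conjecture they relied on was proved by Quinn {\em et al.}~\cite{Quinn}, who, building on Ref.~\cite{Transtrum}, also obtained geometric bounds from analyticity in an experimental variable such as time. Precise singular value estimates exist for Vandermonde and related structured matrices~\cite{Beckermann,Batenkov}. Eigenvalue hierarchies are known for other symmetry groups in fixed dimension~\cite{Fan}, and bounds uniform in $N$ are known for statistical distances between randomly permuted samples~\cite{Han}. These results leave open what symmetry in the parameters forces on the Hessian at large $N$, the limit in which Ref.~\cite{Waterfall} expects universality to become exact. We show that it can force far less than geometric decay, and in one natural class we compute exactly how much.

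The question needs a normalization that does not change with $N$. First, $f$ takes values in a real Hilbert space, so that the data may be continuous, and it is symmetric in $p_1,\dots,p_N$. Second, $f$ extends analytically to complex parameters, with
\begin{equation}
\|f(\bp)\|\le1\quad\text{for}\quad\|\im\bp\|_q<R .
\end{equation}
We call this class $\cM_q$, for $1\le q\le\infty$. It is largest for $q=1$. The choice $q=2$ measures analyticity in the same Euclidean metric that defines the eigenvalues. An average of $N$ decaying exponentials, with logarithmic rates as parameters and a probability measure on observation times, lies in $\cM_\infty$ with $R=\pi/2$. Third, $\bp^{(0)}\in[-\epsilon,\epsilon]^N$. Throughout, $\epsilon$, $R$ and $q$ are arbitrary but fixed, and constants may depend on them.

We call a sequence of parameter sets {\em uniform} if all gaps are at least $N^{-3}$ and every subinterval of $[-\epsilon,\epsilon]$ of length $\ell\le N^{-1/2}$ holds $N\ell/2\epsilon+O(N^{1/3})$ parameters. Equally spaced parameters are uniform. By Bernstein's inequality and a union bound, independent draws from the uniform distribution meet these conditions with probability tending to one. We use uniformity by cutting the range into equal {\em cells} of length about $N^{-3/5}$, each of which holds its expected share of the parameters up to a factor $1+o(1)$.

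Consider $N$ smooth domain walls on a line, at positions $p_i$. The magnetization at $a$ is a product $\prod_i\phi(p_i-a)$ of odd wall profiles. It is symmetric in the $p_i$, yet when measured at the center of one wall it responds, to first order, to that wall alone. Broad walls overlap and suppress the signal, while narrow walls grow rapidly in the complex plane. Balancing the two effects gives the optimal power in the following bound.

\begin{theorem}\label{Power}
Let $\gamma=q/(q+1)$, with $\gamma=1$ for $q=\infty$.

(a) There are $C,c>0$ such that $\lambda_j\le CN\exp(-cj^\gamma)$ for all $j\le N$, all $f\in\cM_q$ and all $\bp^{(0)}\in[-\epsilon,\epsilon]^N$.

(b) For $q<\infty$ and uniform parameters, there is $f\in\cM_q$ with $\lambda_N\ge\exp(-O(N^\gamma))$.
\end{theorem}

\begin{pf}
(a) Choose $m$ parameters with distinct values, let $P(z)=\prod(z-p_i^{(0)})$ over these, and set $h=Rm^{-1/q}$. If $|t|<h^m$, every root of $P(z)=t$ has $|\im z|<h$. Substitute these roots for the chosen parameters in $f$. By symmetry the result is a single-valued function of $t$. It is bounded by one and analytic away from finitely many points, hence analytic. Cauchy's estimate at $t=0$ gives
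\[
\Bigl\|\sum\nolimits_i J_i/P'(p_i^{(0)})\Bigr\|\le h^{-m}.
\]
The sum is the divided difference of the chosen columns.

Now split the range into $L$ equal pieces, and in each keep $m-1$ columns with distinct parameter values, or as many as exist. Equal parameters have equal columns. By Newton's interpolation formula every column is within $h^{-m}(2\epsilon/L)^{m-1}$ of the span of those kept. Thus, for $j>L(m-1)$,
\begin{equation}\label{Explicit}
\lambda_j\le Nh^{-2}\,(2\epsilon/Lh)^{2(m-1)} .
\end{equation}
Take $L=\lceil4\epsilon/h\rceil$ and $m=\lceil c'j^\gamma\rceil$ with $c'$ small.

(b) Let $\phi$ be the convolution of $\tanh(\pi x/4)$ with the probability density proportional to $\sin^4(x/4)/x^4$. Then $\phi$ is odd, $\phi'>0$, and $1-\phi(x)=O(x^{-3})$ as $x\to\infty$. It is entire of exponential type at most one, and is bounded by one for $|\im z|\le1$. By the Phragm\'en--Lindel\"of theorem~\cite{Boas},
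$|\phi(x+\I y)|\le e^{(|y|-1)_+}\le e^{|y|^q}$. With $s=N^{1/(q+1)}$, the $N$ predictions
\[
f_j(\bp)=N^{-1/2}e^{-(sR)^q}\prod\nolimits_i\phi\bigl(s(p_i-p_j^{(0)})\bigr)
\]
therefore form a model in $\cM_q$. Since $\phi(0)=0$, its Jacobian is diagonal. In the sum of $-\log|\phi(s(p_i^{(0)}-p_j^{(0)}))|$ over $i\ne j$, the three cells nearest $p_j^{(0)}$ contribute $O(N^{2/5}\log N)$. The others contribute $O(N/s)$, because $-\log|\phi|$ is integrable and decreases with $|x|$. Finally $N/s=s^q=N^\gamma\ge N^{1/2}$.
\end{pf}

Setting $L=1$ and $m=j$ in Eq.~(\ref{Explicit}) recovers the bound of Ref.~\cite{Waterfall} with explicit constants, and for $q=\infty$ geometric decay holds at every $N$. For finite $q$, part (b) excludes any bound $\lambda_j\le e^{o(N)}\theta^j$ with fixed $\theta<1$, however small $\epsilon$ is.

What takes the place of the geometric sequence? For $q=1$ there is an exact answer. Let $K$ and $E$ be the complete elliptic integrals of modulus $k$, let $k'=\sqrt{1-k^2}$, and define $\xi(\alpha)$ parametrically by
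\begin{equation}\label{Shape}
\alpha=1-\frac{E-k'^2K}{k},\qquad \xi=k'K .
\end{equation}
The derivatives of $\alpha$ and $\xi$ with respect to $k$ are $-(K-E)/k^2$ and $-(K-E)/kk'$. As $k$ goes from $0$ to $1$, $\alpha$ falls from $1$ to $0$ and $\xi$ falls from $\pi/2$ to $0$ (Table~\ref{Values}).

\begin{theorem}\label{Main}
For uniform parameters and each fixed $\alpha\in(0,1]$, as $N\to\infty$,
\[
\sup_{f\in\cM_1}\lambda_{\lfloor\alpha N\rfloor}
=\exp\Bigl[-\bigl(2\xi(\alpha)+o(1)\bigr)\sqrt{\pi RN/\epsilon}\,\Bigr].
\]
A single model, depending only on $N$, $\epsilon$ and $R$, attains this rate for every such $\alpha$ and every uniform sequence of parameters.
\end{theorem}

\begin{table}
\caption{\label{Values}The extremal spectrum. The eigenvalue of index $\alpha N$ has $-\log\lambda\sim2\xi\sqrt{\pi RN/\epsilon}$. The last row is the density of log-eigenvalues, $d\alpha/d\xi=k'/k$.}
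\begin{ruledtabular}
\begin{tabular}{ccccccc}
$k^2$&0.99&0.9&0.7&0.4&0.1&0\\
$\alpha$&0.016&0.107&0.260&0.474&0.748&1\\
$\xi$&0.370&0.815&1.137&1.377&1.530&$\pi/2$\\
$d\alpha/d\xi$&0.10&0.33&0.65&1.22&3&$\infty$
\end{tabular}
\end{ruledtabular}
\end{table}

To prove this we shall find the best profile $\phi$, build a model from it, and then show that no symmetric function can beat products of profiles. It is convenient to put
\[
n=\sqrt{RN/2\epsilon},\qquad \Gamma(\alpha)=\sqrt{2\pi}\,\xi(\alpha)<4,
\]
and to multiply all parameters by $n/R$. The true parameters become points $x_i$ of density $n$ in $[-X,X]$, where $X=\epsilon n/R$, and the domain of analyticity becomes $\|\im z\|_1<n$. The singular values $\sigma_j=\sqrt{\lambda_j}$ change only by the factor $n/R$. Our target is $\sigma_{\lfloor\alpha N\rfloor}=e^{-n(\Gamma(\alpha)+o(1))}$.

Both halves of the proof interpolate on a fraction of the points. For $0<\beta\le1$, let $\Lambda_\beta$ consist of the points whose ranks in increasing order are $\lceil l/\beta\rceil$, $l=1,\dots,\lfloor\beta N\rfloor$.

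\begin{lemma}\label{Sampling}
Fix $\beta$ and $D>0$, and let
\[
b(z)=\prod_{u\in\Lambda_\beta}\tanh\frac{\pi(z-u)}{4D},
\]
possibly with one factor omitted. In the strip $|y|\le D$ we have $|b(x+\I y)|\le1$. Uniformly over points of this strip at distance at least $N^{-4}$ from the zeros of $b$,
\[
\log|b(x+\I y)|\ge-\pi\beta n(D-|y|)-o(n),
\]
with equality up to $o(n)$ when $|x|\le X-\log N$.
\end{lemma}

\begin{pf}
The function $-\log|\tanh(\pi(x+\I y)/4D)|$ is nonnegative in the strip, is nonincreasing in $|x|$, and is largest at $y=0$. Its integral over $x$ is $\pi D$ at $y=0$, vanishes at $|y|=D$, and is affine in between by harmonicity. The three nearest cells contribute $O(N^{2/5}\log N)=o(n)$ to $-\log|b|$. The remaining terms lie between upper and lower Riemann sums of vanishing mesh, with density $\beta n(1+o(1))$. Restricting the integral to $[-X,X]$ can only lower it, and lowers it by $o(1)$ if $|x|\le X-\log N$.
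\end{pf}

Which profile is best? Write $\cB_\kappa$ for the entire functions with $|\phi(x+\I y)|\le e^{\kappa|y|}$. These are the functions of exponential type at most $\kappa$ that are bounded by one on $\RR$~\cite{Boas}. A product of such profiles must be multiplied by $e^{-n\kappa}$ to guarantee that it lies in $\cM_1$. Overlap costs a further factor $e^{-n\cL(\phi)}$, where
\[
\cL(\phi)=-\int_\RR\log|\phi(x)|\,dx .
\]
We shall see that a zero at distance $\delta$ from the real axis resolves a fraction $\alpha$ of the parameters at the price $e^{-n\pi\alpha\delta}$. This leads to an extremal problem in one variable.

\begin{lemma}\label{Profile}
Let $0\le k<1$, with $\alpha$ and $\xi$ as in Eq.~(\ref{Shape}), and let $\kappa>0$.

(a) If $\phi\in\cB_\kappa$ and $\phi(\zeta)=0$, then
\[
\cL(\phi)+\pi\alpha|\im\zeta|\ge\pi\xi^2/2\kappa .
\]
In particular, $\kappa+\cL(\phi)+\pi\alpha|\im\zeta|\ge\Gamma(\alpha)$.

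(b) The first inequality is an equality for some $\phi$ with $\zeta=\I kK/\kappa$. For $k>0$ this $\phi$ satisfies $-\log|\phi(x)|=O(1/(1+x^2))$ on $\RR$.
\end{lemma}

The case $k=0$ is a continuum version of Hal\'asz's problem on polynomials with a prescribed zero, solved by Lachance, Saff and Varga~\cite{LSV}. Our proof borrows Levitan's periodization~\cite{Achieser}, the Shinnar--Le~Roux factorization from pulse design~\cite{SLR}, and the Zakharov--Shabat trace formula~\cite{ZS}. Related minimum-energy problems occur in the control of damped two-level systems~\cite{Bonnard}.

\medskip
\begin{pf}
By scaling we may take $\kappa=1$. For $\delta\ge0$, define a smooth increasing function $S$ by $S(0)=0$ and
\[
S'(\theta)=\delta\sin2\theta+\sqrt{\xi^2+\delta^2\sin^22\theta}.
\]
It satisfies
\begin{equation}\label{HJ}
S'^2-2\delta S'\sin2\theta=\xi^2 .
\end{equation}
Also $S(\pi/2)=\delta+I(\delta)$, where $I(\delta)$ is the integral of the square root over $[0,\pi/2]$. The function $I$ is convex, with $I(kK)=KE$ and $I'(kK)=1-\alpha$. Hence
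\begin{equation}\label{Tangent}
I(\delta)-(1-\alpha)\delta\ge\xi^2,
\end{equation}
with equality at $\delta=kK$.

(a) Assume $\cL=\cL(\phi)<\infty$ and put $\delta=|\im\zeta|$. Let $Q(z)=\phi(z)\overline{\phi(\bar z)}$, and form
\[
Q_m(x)=\sum_{u\in x+\pi m\mathbb{Z}}\frac{\sin^2(u/m)}{(u/m)^2}\,Q(u).
\]
The weights sum to one, so $0\le Q_m\le1$ on $\RR$. By Poisson summation $Q_m$ is a trigonometric polynomial of degree at most $m$ in $w=e^{2\I x/m}$. By convexity, the integral of $-\log Q_m$ over a period is at most $2\cL$. Since $Q_m\in\cB_2$ and $Q_m\to Q$ on $\RR$, the convergence is locally uniform in $\CC$. By Hurwitz's theorem $Q_m$ has a zero $w_0$ with $|w_0|=e^{-2\delta_m/m}$, where $0\le\delta_m\to\delta$.

The Fej\'er--Riesz theorem gives $Q_m=|a_1|^2$ and $1-Q_m=|a_2|^2$ on $|w|=1$, for polynomials of degree at most $m$. Reflecting zeros in the circle, we arrange that $a_1(w_0)=0$ and that $a_1/(w-w_0)$ has no zero in the open disk. With $Z=\operatorname{diag}(1,w)$, there are unitary matrices $U_l$ such that
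\begin{equation}\label{Factor}
(a_1,a_2)^\top=U_mZU_{m-1}\cdots ZU_0e_1 .
\end{equation}
Indeed, the coefficient vectors of $w^0$ and $w^m$ are orthogonal, so some $U_m^{-1}$ aligns them with $e_1$ and $e_2$ respectively. Applying $Z^{-1}$ then lowers the degree, and we repeat.

Write $|(U_l)_{11}|=\cos t_l$ with $0\le t_l\le\pi/2$. Then $|a_1(0)|=\prod\cos t_l$, and Jensen's formula yields
\begin{equation}\label{Energy}
\frac m2\sum t_l^2\le-m\log|a_1(0)|\le\frac{\cL}{\pi}+2\delta_m .
\end{equation}
Now apply the factors of Eq.~(\ref{Factor}) one at a time at $w=w_0$, and follow the angle $\theta=\arctan|v/u|$ of the current vector $(u,v)$. It starts at $0$ and ends at $\pi/2$. The factor $U_l$ raises it by at most $t_l$, by the triangle inequality for angles between complex lines. The factor $Z$ multiplies $\tan\theta$ by $|w_0|$, and so changes $\theta$ by $-(\delta/m)\sin2\theta+o(1/m)$. Let $\theta_l$ be the angle just before $U_l$. Since $\sum t_l^2=O(1/m)$, Taylor expansion gives
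\begin{align*}
S(\pi/2)&\le\sum_{l=0}^mS'(\theta_l)\Bigl(t_l-\frac\delta m\sin2\theta_l\Bigr)+o(1)\\
&\le\frac m2\sum t_l^2+\frac{\xi^2}2+o(1).
\end{align*}
The second line uses $S't\le mt^2/2+S'^2/2m$ and Eq.~(\ref{HJ}). Letting $m\to\infty$ in Eq.~(\ref{Energy}) gives $\cL/\pi\ge I(\delta)-\delta-\xi^2/2$. Equation~(\ref{Tangent}) completes the proof of (a).

(b) Take $\delta=kK$, and solve $\dot\theta=K\sqrt{1-k^2\cos^22\theta}$ with $\theta(0)=0$. Then $\theta(1)=\pi/2$. Put $\Omega(t)=S'(\theta(t))$, so that $\dot\theta=\Omega-\delta\sin2\theta$. Equation~(\ref{HJ}) becomes $\Omega^2=2\Omega\dot\theta-\xi^2$, whence
$\int_0^1\Omega^2dt=2\delta+2I(\delta)-\xi^2$. Define $\phi(z)=u(1)$, where
\begin{equation}\label{Atom}
\dot u=-\I zu-\Omega v,\qquad \dot v=\I zv+\Omega u,
\end{equation}
and $(u,v)=(1,0)$ at $t=0$. The norm of $(u,v)$ grows at rate at most $|\im z|$, so $\phi\in\cB_1$. At $z=\I\delta$ the solution is real and its polar angle obeys $\dot\theta=\Omega-\delta\sin2\theta$. Therefore $\phi(\I\delta)=0$.

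At $z=\I y$ the functions $(U,V)=e^{-yt}(u,v)$ satisfy $\dot U=-\Omega V$ and $\dot V=-2yV+\Omega U$. As $y\to\infty$ we have $U\to1$ and, boundedly for $t>0$, $2yV\to\Omega$. Thus
\[
e^{-y}\phi(\I y)=1-\frac1{2y}\int_0^1\Omega^2dt+o(1/y).
\]
The function $e^{\I z}\phi(z)(z+\I\delta)/(z-\I\delta)$ is bounded and analytic in the upper half plane. The logarithm of its modulus at $\I y$ is therefore at most the Poisson integral of $\log|\phi|$. Multiplying by $y$ and letting $y\to\infty$, we find
\[
\frac\cL\pi\le\frac12\int_0^1\Omega^2dt-2\delta=\frac{\xi^2}2-\alpha\delta ,
\]
which with (a) is the claimed equality.

If $k>0$ then $\cL<\pi^3/8$, so part (a) with $k=0$ excludes real zeros. For real $z=x$ we have $1-|\phi|^2=|v(1)|^2$, and $v(1)=e^{\I x}\int_0^1e^{-2\I xt}\,(\Omega e^{\I xt}u)\,dt$. The factor in parentheses has a derivative bounded independently of $x$. Integration by parts gives $v(1)=O(1/|x|)$.
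\end{pf}

Equation~(\ref{Atom}) describes a two-level atom with detuning proportional to $z$, driven by the pulse $\Omega=K(\operatorname{dn}+k\operatorname{cn})$, where the Jacobi functions are evaluated at $K(2t-1)$. At $k=0$ this is the rectangular $\pi$ pulse. The product $\prod_i\phi(x_i-a)$ is the amplitude for a pulse of frequency $a$ to excite none of $N$ atoms with resonances $x_i$. We build the extremal model from these amplitudes.

\medskip
\begin{pf}[Proof of the lower bound in Theorem~\ref{Main}]
Fix $0<k<1$ and set $\kappa=\Gamma(\alpha)/2$. Take $\phi$ from Lemma~\ref{Profile}(b), with its zero at $\I\delta$, so that $\kappa+\cL+\pi\alpha\delta=\Gamma(\alpha)$. The function $\tilde\phi(z)=\phi(z)(z+\I\delta)/(z-\I\delta)$ also lies in $\cB_\kappa$. For $a\in\RR$ let
\[
F_a(z)=e^{-\kappa n}\prod\nolimits_i\phi(z_i-a),
\]
and define $\tilde F_a$ in the same way from $\tilde\phi$. Both are bounded by one for $\|\im z\|_1<n$. As predictions take the real and imaginary parts of $F_a$ and $\tilde F_a$ on $\RR^N$, weighted by $da/2\pi(1+a^2)$. The continuations of the two parts of $F_a$ have squared moduli summing to $(|F_a(z)|^2+|F_a(\bar z)|^2)/2\le1$, and likewise for $\tilde F_a$. The model therefore lies in $\cM_1$.

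At the true parameters, Riemann sums and the tail bound in Lemma~\ref{Profile}(b) give $|F_a|=|\tilde F_a|\ge e^{-n(\kappa+\cL+o(1))}$, uniformly in $a$. Along a real direction $v$,
\[
\frac{\partial_vF_a}{F_a}-\frac{\partial_v\tilde F_a}{\tilde F_a}=2\pi\I\,u_v(a),\quad
u_v(a)=\sum_iv_iP_\delta(x_i-a),
\]
where $P_\delta(x)=\delta/\pi(x^2+\delta^2)$ is the Poisson kernel. Consequently
\begin{equation}\label{Poisson}
\|Jv\|^2\ge e^{-2n(\kappa+\cL+o(1))}\int\frac{u_v(a)^2}{1+a^2}\,da .
\end{equation}

Let $v$ be supported on $\Lambda_\beta$, and let $x_j\in\Lambda_\beta$. Take $b$ from Lemma~\ref{Sampling} with $D=\delta$ and the factor at $x_j$ omitted, and put
\[
g(z)=e^{-(z-x_j)^2}b(z)/b(x_j).
\]
This function equals one at $x_j$ and vanishes on the rest of $\Lambda_\beta$. For $|y|\le\delta$ it is bounded by $Me^{-(x-x_j)^2}$, where $M=e^{n(\pi\beta\delta+o(1))}$. The functions $\hat g(\omega)e^{\pm\delta\omega}$ are the Fourier transforms of $g(x\mp\I\delta)$. They and their first derivatives thus have $L^2$ norm $O(NM)$. Since they agree at $\omega=0$, the same is true of $\hat g(\omega)e^{\delta|\omega|}$. Its inverse transform $g^*$ satisfies $g=P_\delta*g^*$ and $\int|g^*|^2(1+a^2)\,da=O(N^2M^2)$. Now
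\[
v_j=\sum\nolimits_iv_ig(x_i)=\int g^*(a)u_v(a)\,da .
\]
The Cauchy--Schwarz inequality and Eq.~(\ref{Poisson}) bound each $|v_j|$, and hence $\|v\|$, by $Me^{n(\kappa+\cL+o(1))}\|Jv\|$. These $v$ form a space of dimension $\lfloor\beta N\rfloor$, so for every $\beta\in(0,1]$
\[
\sigma_{\lfloor\beta N\rfloor}\ge e^{-n(\Gamma(\alpha)+\pi(\beta-\alpha)\delta+o(1))}.
\]

Finally, take the direct sum of these models, with weights $2^{-l}$, over a dense sequence $k_1,k_2,\dots$ in $(0,1)$. It lies in $\cM_1$, and its Hessian dominates that of each weighted summand. Given $\beta$, let $\alpha(k_l)\to\beta$ along a subsequence. The corresponding $\delta$ stay bounded, so $\sigma_{\lfloor\beta N\rfloor}\ge e^{-n(\Gamma(\beta)+o(1))}$.
\end{pf}

Why can no other symmetric model do better? A general symmetric function could involve large cancellations among products. The next lemma shows that these gain only a constant factor, independent of the number of variables, once the profiles are allowed a small perturbation. It is similar in spirit to the asymptotic triviality of polarization constants in finite complex dimension~\cite{Dimant}.

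We use the Shilov--Arens--Calder\'on functional calculus~\cite{Gamelin} in the following form. Let $a_0,\dots,a_{d-1}$ belong to a commutative unital Banach algebra, and let $O\subset\CC^d$ be an open set containing $(\chi(a_0),\dots,\chi(a_{d-1}))$ for every character $\chi$. Then there is $C$ such that $\|P(a_0,\dots,a_{d-1})\|\le C\sup_O|P|$ for all polynomials $P$.

\begin{lemma}\label{Products}
Fix $r,\kappa_*>0$. Let $\cU$ be a neighborhood of the compact set
\[
\Sigma=\{e^{-\kappa r}\phi:\ 0\le\kappa\le\kappa_*,\ \phi\in\cB_\kappa\}
\]
in the space of entire functions with locally uniform convergence. There is $C$ such that, for every $m$, every symmetric entire $g$ on $\CC^m$ with
\[
|g(z)|\le w(z):=\exp\bigl[\kappa_*(\|\im z\|_1-mr)_+\bigr],
\]
and all $x,v\in\RR^m$,
\[
|\partial_vg(x)|\le C\sup_{\psi\in\cU}\Bigl|\partial_v\prod\nolimits_i\psi(x_i)\Bigr| .
\]
\end{lemma}

\begin{pf}
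Regard $w$ as a function on finite multisets of complex numbers, including the empty one. It satisfies $w(z\cup z')\le w(z)w(z')$. Let $\mathcal F$ consist of the functions on multisets that are bounded by $w$ and are entire for each size. The given $g$, extended by zero to other sizes, is one of them.

Formal linear combinations of multisets form a commutative algebra under union. Give it the seminorm $\|a\|=\sup_{g\in\mathcal F}|g(a)|$, with $g$ extended linearly. If $g\in\mathcal F$, then $z\mapsto g(z\cup a')$ is entire and bounded by $\|a'\|w(z)$. The seminorm is therefore submultiplicative. Dividing by its kernel and completing gives a commutative unital Banach algebra, on which each $g\in\mathcal F$ is a functional of norm at most one. Let $T(z)$ be the class of the singleton $\{z\}$. Cauchy's estimates hold uniformly over $\mathcal F$, so $T(z)=\sum_la_lz^l$ is entire. Writing $\Phi(\psi)=\partial_v\prod_i\psi(x_i)$, we have $|\partial_vg(x)|\le\|\Phi(T)\|$.

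For any character $\chi$, the function $\psi=\chi\circ T$ lies in $\Sigma$. To see this, note that $\prod_i|\psi(z_i)|\le w(z)$ for all multisets. Suppose $\psi\ne0$, and put $\mu(y)=\log\sup_{|\im z|\le y}|\psi|$. Singletons show that $\kappa=\limsup_{y\to\infty}\mu(y)/y\le\kappa_*$, and so $e^{-\mu(0)}\psi\in\cB_\kappa$. Multisets with $m-1$ real points and one point of height at most $mr$ give $\mu(mr)+(m-1)\mu(0)\le0$. Dividing by $m$ and letting $m\to\infty$, we get $\mu(0)\le-\kappa r$, as required.

By compactness there are $h,s>0$ such that $\cU$ contains every entire function within $s$ of a member of $\Sigma$ on $|z|\le h$. Choose $d\ge1$ with $\|a_l\|\le(4h)^{-l}$ for $l\ge d$ and $\sum_{l\ge d}2^{-l}<s/3$. Let $O$ be a sufficiently small open neighborhood of the set of points $(\chi(a_l))_{l<d}$. Then $\cU$ contains each polynomial $\sum_{l\le L}c_lz^l$ with $(c_l)_{l<d}\in O$ and $|c_l|\le(2h)^{-l}$ for $l\ge d$.

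Expand $\Phi$ of this polynomial as
$\sum_\nu\Phi_\nu(c_0,\dots,c_{d-1})\prod_{l\ge d}c_l^{\nu_l}$.
Cauchy's estimate gives $\sup_O|\Phi_\nu|\le\sup_\cU|\Phi|\prod(2h)^{l\nu_l}$. Applying the functional calculus to each $\Phi_\nu$ and summing,
\[
\Bigl\|\Phi\Bigl(\sum_{l\le L}a_lz^l\Bigr)\Bigr\|
\le C\sup_\cU|\Phi|\prod_{l\ge d}\frac1{1-2^{-l}} .
\]
The product converges, and $C$ depends only on $O$ and the algebra. Let $L\to\infty$.
\end{pf}

\begin{pf}[Proof of the upper bound in Theorem~\ref{Main}]
Fix $0<\alpha<1$ and a small $\eta>0$, and write $\Gamma=\Gamma(\alpha)$. We show that all but $o(N)$ columns of $J$ lie within $e^{-n(\Gamma-8\eta-o(1))}$ of the span of the columns indexed by $\Lambda_\alpha$. Every estimate will be uniform in the model and in the column.

We first choose a finite window. Put $D=\Gamma/\pi\alpha$, $\tau=\eta/D^2$ and $A=\sqrt{\Gamma/\tau}$. For entire $\phi$, let $\delta(\phi)$ be the least $|y|$ among its zeros in the rectangle $|x|\le A+1$, $|y|\le D$, or $D$ if there are none. There is $B>A+1$ such that, for all $\kappa\ge0$ and $\phi\in\cB_\kappa$,
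\begin{equation}\label{Window}
\kappa-\int_{-B}^B\log|\phi|\,dx+\pi\alpha\delta(\phi)\ge\Gamma-\eta .
\end{equation}
Otherwise take counterexamples with $B\to\infty$. Each has $\kappa<\Gamma$ and a zero in the rectangle. By Montel's theorem and Fatou's lemma, some limit has a zero $\zeta$ with $\kappa+\cL(\phi)+\pi\alpha|\im\zeta|\le\Gamma-\eta$. For $\kappa>0$ this contradicts Lemma~\ref{Profile}(a). For $\kappa=0$ the limit is identically zero and $\cL=\infty$, again a contradiction.

Next we construct a sloppy direction. Take $x_j\notin\Lambda_\alpha$ with $|x_j|\le X-\log N$; the latter condition excludes only $O(n\log N)=o(N)$ points. Translate so that $x_j=0$. With $b$ the full product of Lemma~\ref{Sampling} over $\Lambda_\alpha$, set
\[
G(z)=e^{-n\tau z^2}\frac{b(0)}{z\,b(z)} .
\]
For $|y|\le D$, at distance at least $N^{-4}$ from all the $x_i$, that lemma gives
\begin{equation}\label{Kernel}
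|G(x+\I y)|\le e^{-n(\pi\alpha|y|+\tau x^2-\eta-o(1))}.
\end{equation}
Choose $A_\pm\in[A,A+1]$ so that $A_+$ and $-A_-$ are at least $N^{-4}$ from all the $x_i$. Let $v_i$ be the residue of $G$ at $x_i$ if $-A_-<x_i<A_+$, and zero otherwise. Then $v$ is real, $v_j=1$, and the rest of $v$ is supported on $\Lambda_\alpha$. Integrating around circles of radius $N^{-4}$ shows that $\|v\|_1\le e^{n(\eta+o(1))}$. It remains to bound $\|Jv\|$. We freeze all parameters except the $m=(2B+o(1))n$ that lie in $[-B,B]$, and put $r=(1-\eta)/2B$, so that $mr<n$ for large $N$.

We now replace the model by an entire function. Let $g_0$ be the component of $f$ along any real unit vector. Let $W$ be the kernel whose Fourier transform is one on $[-9,9]$ and falls linearly to zero at $\pm\kappa_*$. As a difference of two Fej\'er kernels, it has $\|W\|_1\le(\kappa_*+9)/(\kappa_*-9)$. Fix $\kappa_*$, independently of $N$, so large that $\|W\|_1^m\le e^{\eta n}$. Let $g$ be $g_0$ convolved with $W$ in all $m$ variables. It is symmetric, entire of type at most $\kappa_*$ in each variable, and bounded by $e^{\eta n}$ for $\|\im z\|_1<n$. Applying the Phragm\'en--Lindel\"of bound outward from $\|\im z\|_1=mr$, one variable at a time, gives $|g|\le e^{\eta n}w$.

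This replacement has little effect on derivatives. Suppose $u(z)$ is analytic and bounded by one for $|\im z|<n$. With $W_l(x)=2^lW(2^lx)$, we have $u-W*u=\sum_{l\ge0}(W_{l+1}-W_l)*u$. Each difference is a sum of two kernels of fixed $L^1$ norm, with frequencies in $[9\cdot2^l,\infty)$ and in its negative. Shifting the contours gives $|u-W*u|=O(e^{-9n})$ on $\RR$. Telescoping over the variables, $|g-g_0|=O(me^{\eta n-9n})$ on $\RR^m$. The three lines theorem bounds this difference by $O(me^{\eta n-9n/2})$ when one variable has $|\im z_i|\le n/2$ and the others are real. By Cauchy's estimate, and because $\Gamma<4$,
\begin{equation}\label{Smooth}
|\partial_v(g-g_0)|\le e^{-n(\Gamma-2\eta)}
\end{equation}
at the true parameters, for large $N$.

Finally we test $v$ on products. Fix $\psi_0=e^{-\kappa r}\phi\in\Sigma$, and write $\delta=\delta(\phi)$. By Eq.~(\ref{Window}),
\[
-\int_{-B}^B\log|\psi_0|\,dx+\pi\alpha\delta\ge(1-\eta)(\Gamma-\eta)>\Gamma-5\eta .
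\]
The strict inequality survives when $|\psi_0|$ is replaced by $|\psi_0|+s$ for some small $s>0$. Since $\log(|\psi_0|+s)$ is continuous, we may take Riemann sums. For all $\psi$ in a neighborhood of $\psi_0$ that does not depend on $N$, the product of $|\psi(x_i)|$ over the window, with or without one factor omitted, is then at most
$e^{-n(\Gamma-5\eta-\pi\alpha\delta-o(1))}$.
If $\delta=0$, the bound on $\|v\|_1$ immediately gives
\begin{equation}\label{Test}
\Bigl|\partial_v\prod\nolimits_i\psi(x_i)\Bigr|\le e^{-n(\Gamma-7\eta-o(1))}.
\end{equation}

If $\delta>0$, choose $0<\delta'<\delta$ with $\pi\alpha(\delta-\delta')\le\eta$. After shrinking the neighborhood, $\psi'/\psi$ is analytic and uniformly bounded on $|x|\le A+1$, $|y|\le\delta'$. Integrating around $[-A_-,A_+]\times[-\delta',\delta']$, we obtain
\[
\sum_iv_i\frac{\psi'(x_i)}{\psi(x_i)}=\frac1{2\pi\I}\oint G\,\frac{\psi'}\psi\,dz .
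\]
By Eq.~(\ref{Kernel}) this has modulus at most $e^{-n(\pi\alpha\delta-2\eta-o(1))}$; on the vertical sides we use $\tau A^2=\Gamma\ge\pi\alpha\delta$. Multiplying by the product of the $\psi(x_i)$ gives Eq.~(\ref{Test}) again.

Finitely many of these neighborhoods cover $\Sigma$, so Eq.~(\ref{Test}) holds uniformly on their union $\cU$, which does not depend on $N$. Lemma~\ref{Products} applied to $e^{-\eta n}g$, together with Eq.~(\ref{Smooth}), gives $\|Jv\|\le e^{-n(\Gamma-8\eta-o(1))}$. Hence $J$ is within $\sqrt N$ times this distance of a matrix of rank at most $\alpha N+o(N)$. For every $\beta\in(\alpha,1]$ it follows that
\[
\sigma_{\lfloor\beta N\rfloor}\le e^{-n(\Gamma(\alpha)-8\eta-o(1))}.
\]
Let $\eta\to0$ and $\alpha\to\beta$.
\end{pf}

What do these results mean for the Vandermonde picture? They leave the theorem of Ref.~\cite{Waterfall} intact at fixed $N$, and Theorem~\ref{Power} extends its geometric decay to all $N$ when every parameter can leave the real axis by a fixed amount at once. Under the weaker hypotheses $q<\infty$, that extension is false. The extremal model of Theorem~\ref{Main} has exact symmetry and an arbitrarily narrow parameter range, yet in the bulk of its spectrum the mean spacing of the log-eigenvalues shrinks like $N^{-1/2}$. Their density $k'/k$ vanishes at the stiff end and diverges at the sloppy end.

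Waterfall {\em et al.} proposed that realistic models break up into Vandermonde subsystems. Our proofs suggest that such a division matters even when all the parameters are interchangeable. For $q=1$, the optimal bound is obtained by using the symmetry only within groups of about $\sqrt N$ neighboring parameters, and the remaining permutations do not improve its exponent. We have not determined the sharp constants for $q>1$, or for indices $j=o(N)$. The Euclidean case, where Theorem~\ref{Power} fixes the power at $2/3$, is the natural next one to solve.

\end{document}
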